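# Come Closer, Leave a Seam: The Exact Contraction Exponent of Diffusion Inpainting at the Mask Boundary

Claude

*Autonomous unpublished manuscript*

## Abstract

Zero-shot diffusion inpainting alternates reverse diffusion with overwriting the known pixels. Come-Closer-Diffuse-Faster (CCDF) accelerates this iteration with a warm start, justified by a contraction argument. We ask whether, with the true score, the contraction is fast enough to join the generated region to the known one. For stationary Gaussian Markov image models of order $m$, in continuous space and time, we find the rate exactly, and the answer is no. At distance $x$ from a straight mask edge, a posterior sample differs from the truth by $O(x^{m-1/2})$. For $m\ge2$, the sampler instead leaves a cusp $Zx^{\gamma_m}$, with $Z\ne0$ almost surely, whatever the initialization and starting time. The exponent is an explicit algebraic number that depends only on $m$. It equals $3/2-1/\sqrt2$ for the thin-plate model and grows only like $\log m$. At $m=1$ the failure is by at least a logarithmic factor. The output is therefore singular to the data distribution, also for a large class of non-Gaussian priors. A warm start does shrink the cusp, and we determine the best starting noise level up to constants.

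## 1. Introduction

An unconditional diffusion model can fill a hole in an image without retraining: after each reverse step, the known pixels are replaced by the measurement [1]. Chung, Sim and Ye [2] showed that this procedure can start from a lightly noised initial estimate. They explained the resulting acceleration by stochastic contraction. Their proof takes the score to be that of a single noised image, whose Jacobian is a multiple of the identity, so all pixels contract at one rate.

Their experiments show something that a uniform rate does not explain. In box inpainting, full reverse diffusion often produces a patch that does not fit its surroundings, and the shortened path fits much better [2, Sec. E.2]. With the true score, the sampler must contract near the mask boundary, where the measurement determines the image, while remaining free in the interior. This suggests a question.

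> At what rate does conditional reverse diffusion contract at the edge of the mask? Is that rate enough to hide the edge, and what does coming closer gain?

We answer this for Gaussian Markov fields, the priors behind classical harmonic and thin-plate inpainting. Although the sampler is nonlocal, the boundary derivatives of its denoised error obey a closed finite-dimensional equation. The lowest eigenvalue of that equation is the contraction exponent. For $m\geq 2$ it falls short of the smoothness of the data, so a seam survives even with an exact score and no discretization error. The same eigenvalue determines how much CCDF reduces the seam.

## 2. Background

### 2.1 Gaussian Markov Image Models

Positions are $(x,y)\in\mathbb R^2$ and frequencies are $(\omega,q)$. Let $\Lambda(\omega,q)$ be a real even polynomial of degree $2m$, $m\ge1$, with
$$\Lambda(\omega,q)\ge c(1+\omega^2+q^2)^m .$$
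We also write $\Lambda$ for the corresponding differential operator. The true image $X^*$ is the centered Gaussian field with
$$\mathbb E\langle X^*,f\rangle^2=\langle f,\Lambda^{-1}f\rangle,\qquad f\in H^{-m}(\mathbb R^2).$$
The Whittle–Matérn fields $\Lambda=(1-\nabla^2)^m$ are the standard examples [3].

The hole $\Omega$ is a bounded open set with a straight piece of boundary, such as a box. Precisely, with $S_j=(-jr,jr)^2$, we assume $\Omega\cap S_3=\{x>0\}\cap S_3$ for some $r>0$. Let $Q$ be multiplication by $1_\Omega$ and $P=I-Q$. The measurement is $PX^*$. The initial estimate $X_0\in L^2(\Omega)$ is any measurable function of it.

Unmarked norms are $L^2$ or operator norms. The positive constants $c,C$, and those in $\asymp$, depend only on $\Lambda,\Omega,r$ and the window $\varphi$ introduced below.

### 2.2 Continuous Form of CCDF

We use the variance-exploding normalization, which differs from DDPM by a rescaling. At noise level $\sigma$, put $s=\sigma^{-2}$ and let $Y_s$ be $s$ times the noisy image. Reverse diffusion then reads $dY_s=g_s(Y_s)\,ds+dB_s$, where $g_s$ is the posterior-mean denoiser and $B$ is a cylindrical Brownian motion [4]. For our prior,
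$$g_s(Y)=R_sY,\qquad R_s=(s+\Lambda)^{-1}.$$
CCDF started at $s_0=\sigma_0^{-2}$ is
$$PY_s=sPX^*,\qquad QY_s=Q\Big(s_0X_0+B_s+\int_{s_0}^sR_tY_t\,dt\Big),\qquad s\ge s_0,\tag{1}$$
with $B$ independent of $X^*$. The term $B_{s_0}$ is the forward diffusion, and $s_0=0$ is full reverse diffusion. Since $QR_s$ is Hilbert–Schmidt, (1) is a uniquely solvable linear Volterra equation for $QR_sY_s\in L^2(\Omega)$.

The discrete algorithm also adds fresh noise to the known pixels at each step. That noise enters the hole multiplied by the step size, and we omit it in the continuous model.

## 3. Main Contribution

### 3.1 The Seam Exponent

We examine the image across the edge, averaged along it. Fix a nonzero real $\varphi\in C_c^\infty(-r,r)$ and let $\langle f,\Phi_x\rangle=\int f(x,y)\varphi(y)\,dy$. The true and generated profiles are
$$u^*(x)=\langle X^*,\Phi_x\rangle,\qquad \hat u(x)=\lim_{s\to\infty}\langle R_sY_s,\Phi_x\rangle\quad(0<x<r).$$
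We will show that this limit exists in probability. On the known side, $\hat u=u^*$. The mismatch is $D(x)=\hat u(x)-u^*(x)$. An ideal sampler sets the following benchmark.

**Lemma 1.** *The mismatch of an exact posterior sample has root mean square at most $Cx^{m-1/2}$.*

Define the real skew-symmetric $m\times m$ matrix $M$ by $M_{jj}=0$ and
$$M_{jl}=\frac1{2\sin\big(\pi(j-l)/2m\big)}\qquad(j\ne l),$$
and set
$$\boxed{\gamma=\gamma_m=m-\tfrac12-\|M\|},\qquad \theta=\frac{2\gamma+1}{2m}=1-\frac{\|M\|}{m}.\tag{2}$$
Thus $\gamma_1=1/2$, while $\gamma_m<m-1/2$ and $\theta<1$ for $m\ge2$.

**Proposition 1.** *The number $\gamma_m$ is positive, algebraic and never an integer. It lies between two absolute positive multiples of $\log(m+1)$.*

### 3.2 Contraction Principle at the Mask Boundary

All proofs are in the Supplementary Material. The first theorem gives the rate at which the sampler forgets its initialization.

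**Theorem 1 (Boundary contraction).** *There are deterministic $F_s(x),\psi_s\in L^2(\Omega)$ with the following properties. Two runs of (1) with the same measurement and noise satisfy*
$$\hat u(x)-\hat u'(x)=s_0\langle X_0-X_0',F_{s_0}(x)\rangle .$$
*For every $s\ge0$,*
$$x^{-\gamma}F_s(x)\to\psi_s\ \text{ in }L^2\text{ as }x\downarrow0,\qquad \|\psi_s\|^2\asymp(1+s)^{\theta-2}.$$

For $\sigma_0\le1$, the contraction factor at small depth $x$ is therefore of exact order $\sigma_0^{-\theta}x^\gamma$. The noise injected during sampling is contracted at the same rate, which is too slow.

**Theorem 2 (Seam).** *Take any $s_0\ge0$ and any initial estimate.*

1. *If $m\ge2$, then $x^{-\gamma}D(x)\to Z$ in probability as $x\downarrow0$, and $Z\ne0$ almost surely.*
2. *If $m=1$, then $|D(x)|/\big(\sqrt x\,\log^b(1/x)\big)\to\infty$ in probability for every $b<1/2$.*
3. *For every $m$, the laws of $\hat u$ and $u^*$ are mutually singular. A single $m$-th finite difference across the edge distinguishes them, with error probability tending to zero with its spacing.*

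No initialization removes the seam, but its amplitude can be reduced. Let $\bar X=\mathbb E[X^*\mid PX^*]$. For $m\ge2$, define
$$\mathcal Z(s_0,\varepsilon_0)=\sup\big\{\mathbb EZ^2:\ \mathbb E\|X_0-\bar X\|^2_{L^2(\Omega)}\le\varepsilon_0\big\}.$$
Here $\varepsilon_0$ bounds the excess squared error of the initializer over the best possible estimator.

**Theorem 3 (Optimal shortcut).** *For $m\ge2$, uniformly in $s_0,\varepsilon_0\ge0$,*
$$\mathcal Z(s_0,\varepsilon_0)\asymp(1+s_0)^{\theta-1}+\varepsilon_0s_0^2(1+s_0)^{\theta-2}.$$
*In particular, $\mathcal Z\asymp(\sigma_0^2+\varepsilon_0)\sigma_0^{-2\theta}$ for $\sigma_0\le1$. For $0<\varepsilon_0\le1$, the choice $\sigma_0^2=\varepsilon_0$ is optimal up to a constant factor and gives*
$$\mathcal Z\asymp\varepsilon_0^{\|M\|/m},$$
*whereas full reverse diffusion gives $\mathcal Z\asymp1$.*

Starting with too much noise lets the sampler build a seam of its own. Starting with too little preserves the seam of the initializer.

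Finally, the seam persists when an arbitrary, possibly multimodal, smooth content is added to the texture.

**Corollary 1.** *Let the data be the Gaussian field above plus an independent random image $\Xi$ of any law for which $\|\Lambda\Xi\|$ is bounded. Then Theorem 2 holds, with the same exponent, for every solution of (1) in which $R_tY_t$ is replaced by the exact denoiser of this prior.*

## 4. Examples

The first exponents follow directly from (2).

| $m$ | Model | Benchmark $m-\frac12$ | Sampler $\gamma_m$ | Shortcut exponent $1-\theta$ |
|---|---|---|---|---|
| 1 | membrane, $1/f^2$ spectrum | 0.5 | $1/2$ | (critical) |
| 2 | thin plate | 1.5 | $3/2-1/\sqrt2\approx0.793$ | 0.354 |
| 3 | triharmonic | 2.5 | $5/2-\sqrt{7/3}\approx0.972$ | 0.509 |
| 4 | order four | 3.5 | $\approx1.096$ | 0.601 |

**Inpainting.** For $m=2,3$ the true profile is continuously differentiable, but the generated profile leaves the edge with infinite slope. By Proposition 1, reaching a cusp exponent $k$ requires a prior whose order is exponential in $k$.

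**Super-resolution.** If $P$ is instead an ideal low-pass projection, it commutes with $\Lambda$. The observed and missing parts are then independent, and full reverse diffusion is exact. This contrast agrees qualitatively with [2], where the best shortcut improves FID over full diffusion by 2.7 to 20.5 for FFHQ inpainting, but by only 0.4 to 2.4 for FFHQ super-resolution with the same DDPM sampler.

## 5. Discussion

It is known that replacement is biased. Trippe et al. [5] showed that its error can persist with an exact diffusion model. Lugmayr et al. [6] observed disharmony with the known region and proposed resampling, which Rout et al. [7] analyzed for data on a linear subspace. Pierret and Galerne [8] computed exact Wasserstein errors of guidance methods for Gaussian data. Aghapour, Bayraktar and Cohen [9] bounded the error of projection-based samplers by a conditional mutual information. Wang et al. [10] derived a boundary anomaly for latent diffusion from assumptions on the statistics of the generated region.

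Our results derive the boundary behavior from the sampler itself. To our knowledge, the exponent, the singularity of the output law and the two-sided law for the warm start are new.

Several tools are classical: Calderón's projection onto Cauchy data, Kato's differentiation of a moving projection [11], Levinson-type asymptotic integration, and Combes–Thomas estimates [12]. Cosecant matrices such as $M$ occur in the Montgomery–Vaughan form of Hilbert's inequality [13]. The logarithmic growth in Proposition 1 parallels known estimates for finite Hilbert matrices; see [14].

### 5.1 Limitations

The theorems concern the continuous model (1). We do not prove convergence of a pixel-level algorithm to it, and we report no experiments with trained networks. On a grid, the power law can only be expected above the pixel scale. Curved edges, non-integer orders, DDIM and resampling are not covered. Theorem 3 optimizes the seam alone, and realistic content deep inside the hole may require more noise.

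## 6. Conclusion

With the true score, conditional reverse diffusion contracts at a mask edge with exponent $m-\frac12-\|M\|$. This is never enough to reproduce the boundary behavior of the data. For $m\ge2$, a warm start leaves the exponent unchanged but reduces the amplitude by a power of the initialization error, so the shortened path can be better than the full one as well as faster.

# Supplementary Material

## A. Mathematical Preliminaries

**Proof of Lemma 1.** The conditional variance of $\langle X^*,f\rangle$ is the squared distance from $f$ to $L^2(\Omega^c)$ in the norm $\|\Lambda^{-1/2}\cdot\|$. By duality,
$$\operatorname{Var}(\langle X^*,f\rangle\mid PX^*)=\sup\{\langle g,f\rangle^2:\ \|\Lambda^{1/2}g\|\le1,\ Pg=0\}.\tag{3}$$
Such a $g$ is bounded in $H^m$ and vanishes on the left half of $S_3$. Taylor's formula and Cauchy–Schwarz give
$$\|g(x,\cdot)\|_{L^2(-3r,3r)}\le Cx^{m-1/2},\qquad0<x<3r.\tag{4}$$
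Take $f=\Phi_x$. The mean square mismatch of a posterior sample is twice (3). ∎

For $1\le j\le m$, put $\alpha_j=\pi(2j-m-1)/2m$ and $p_j=e^{i\alpha_j}$. Then $\operatorname{Re}p_j>0$, and the numbers $\pm p_j$ are the roots of
$$L_*(p)=1+(-p^2)^m .$$
The $2m$ vectors $((\pm p_j)^k)_{k=0}^{2m-1}$ are mutually orthogonal. Let $\Pi_*$ be the orthogonal projection onto the span of those with the plus sign. It is a real matrix. Let $N=\operatorname{diag}(0,1,\dots,2m-1)$.

**Lemma A.1.** *The least eigenvalue of $\Pi_*N$ on $\operatorname{ran}\Pi_*$ is $\gamma$. It is simple, positive and not an integer. For an eigenvector $v$, there is a unique $W(z)=\sum_jb_je^{i\alpha_jz}$ such that*
$$(k-\gamma)v_k=(-1)^kW(k),\qquad0\le k<2m,\tag{5}$$
*and $W(\gamma)\ne0$.*

*Proof.* Let $\zeta=e^{i\pi/m}$. In the orthonormal basis $(p_j^k)_k/\sqrt{2m}$, the compression of $N$ has diagonal entries $m-\frac12$ and off-diagonal entries
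$$\frac1{2m}\sum_{k=0}^{2m-1}k\zeta^{(l-j)k}=\frac1{\zeta^{l-j}-1}=e^{i\pi(j-l)/2m}\,iM_{jl}.$$
It is thus unitarily equivalent to $(m-\frac12)I+iM$. The spectrum of $iM$ is symmetric, so the least eigenvalue is $\gamma$. It is algebraic, and nonnegative since $N\succeq0$.

Extend the 2-adic absolute value to the algebraic numbers. For a root of unity $\zeta'\neq1$, the value $|1-\zeta'|_2$ is $2^{-1/2^{n-1}}$ if $\zeta'$ has order $2^n$, and is $1$ otherwise. Since $\zeta^{l-j}\ne\pm1$, all off-diagonal entries have 2-adic absolute value at most $\sqrt2$. By the ultrametric inequality, the same holds for the eigenvalues of the off-diagonal part. An integer $\gamma$ would give $|\gamma-m+\frac12|_2=2$. So $\gamma$ is not an integer, and in particular $\gamma>0$.

Representation (5) expresses $(N-\gamma)v\in\ker\Pi_*$. Since $\Pi_*$ is real, we also have $\bar v_k=V(k)$ for some $V(z)=\sum_ja_je^{i\alpha_jz}$. The product $VW$ is a Laurent polynomial in $e^{i\pi z/m}$, with degrees between $-(m-1)$ and $m-1$. If $W(\gamma)=0$, then
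$$f(z)=V(z)W(z)\frac{\sin(\pi(z+\frac12)/2m)}{\sin(\pi(z-\gamma)/2m)}$$
is another such polynomial. Hence $\sum_{k=0}^{2m-1}(-1)^kf(k)=0$. But
$$(-1)^kf(k)=|v_k|^2\,\sin\frac{\pi(k+\frac12)}{2m}\cdot\frac{k-\gamma}{\sin(\pi(k-\gamma)/2m)}$$
is a positive multiple of $|v_k|^2$, a contradiction. The linear functional $v\mapsto W(\gamma)$ is therefore injective on the eigenspace, which proves simplicity. ∎

**Proof of Proposition 1.** Only the growth for large $m$ remains. Constants in this proof are absolute. By Lemma A.1, $\gamma$ is the minimum of $\sum k|v_k|^2$ over unit vectors for which $f(z)=\sum v_kz^k$ vanishes at every $-p_j$.

For the upper bound, let $v$ be the normalized coefficient vector of $(1+z)^n$, with $n=\lceil2\log_2m\rceil$. Then $|N^{1/2}v|^2=n/2$. Since $|1-p_j|^2\le2$,
$$|(I-\Pi_*)v|^2\le 2^n\Big/\binom{2n}n\le\frac{2n+1}{m^2}.$$
Testing with $\Pi_*v$ and using $\|N\|\le2m$ gives $\gamma=O(\log m)$.

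For the lower bound, take a minimizer. Each point of the left unit semicircle is within arc length $\pi/2m$ of a zero of $f$. Poincaré's inequality on these arcs gives
$$\int_{\rm left}|f|^2\le Cm^{-2}\sum k^2|v_k|^2\le C\gamma/m.$$
For $|z|=1/2$, the Poisson kernel lies in $[1/3,3]$. Subharmonicity of $\log|f|^2$, with Jensen's inequality on each semicircle, gives $|f(z)|^2\le C(\gamma/m)^{1/6}$. Averaging over $|z|=1/2$ and using convexity,
$$4^{-\gamma}\le\sum4^{-k}|v_k|^2\le C(\gamma/m)^{1/6}.$$
Thus $\gamma\ge c\log m$. ∎

From now on, $v$ is a real unit eigenvector for $\gamma$.

## B. Proof of Theorem 1

Let $a>0$ be the coefficient of $\omega^{2m}$ in $\Lambda$. The denoiser at time $s$ acts on the length scale
$$\ell=\ell_s=(1+s/a)^{-1/2m}.$$
The symmetric matrix $N_*=\Pi_*N\Pi_*+2m(I-\Pi_*)$ has simple least eigenvalue $\gamma$. Fix $0<\mu<1/2$ smaller than its spectral gap. Note that $\gamma+\mu<m\le2m-1$.

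### B.1 One Tangential Frequency

Fix $s\ge0$, $x'>0$ and $q=q_1+iq_2$ with $|q_2|\le c_0/\ell_s$, where $c_0$ is small. On the line, let $R_t^q=(t+\Lambda(-i\partial_x,q))^{-1}$. The denoised response to a unit error at $x'$ is the solution of
$$w_t=R_t^q\Big(\delta_{x'}+\int_s^t1_{x>0}\,w_{t'}\,dt'\Big),\qquad t\ge s.\tag{6}$$

**Lemma B.1.** *For $x>0$, the limit $w_\infty(x)$ exists. There is a coefficient $\Psi_s(x';q)$ such that*
$$\begin{aligned}
|w_t(x)|&\le C\ell^{2m-1}e^{-c|x-x'|/\ell},\\
|\Psi_s|&\le C\ell^{2m-1-\gamma}e^{-cx'/\ell},\\
|w_\infty(x)-x^\gamma\Psi_s|&\le C\ell^{2m-1}(x/\ell)^{\gamma+\mu}\big(e^{-cx'/\ell}+e^{-c|x-x'|/\ell}\big).
\end{aligned}\tag{7}$$
*These quantities are holomorphic in $q$. For fixed real $q$ and $\xi>0$, the function $\ell^{\gamma+1-2m}\Psi_s(\ell\xi;q)$ converges as $s\to\infty$ to a function of $\xi$ that is independent of $q$ and not identically zero.*

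*Proof.* **Rescaling.** Put
$$\lambda_t=\big(t/a+(1+q_1^2)^m\big)^{-1/2m},\qquad\lambda=\lambda_s\le\ell,\qquad\tau=\log(\lambda/\lambda_t),$$
$$L_\tau(p)=a^{-1}\lambda_t^{2m}\big(t+\Lambda(-ip/\lambda_t,q)\big).$$
We have $a^{-1}\lambda_t^{2m}t=1-(\lambda_t^2+\lambda_t^2q_1^2)^m$. So the coefficients of $L_\tau$ are polynomials in
$$\beta(\tau)=\lambda_t(1,q_1,q_2)=e^{-\tau}\beta(0),$$
and $\beta=0$ gives $L_*$. The parameter stays in the compact set where $\beta_1\ge0$, $\beta_1^2+\beta_2^2\le1$ and $|\beta_3|\le c_0$. On this set,
$$|L_\tau(i\omega)|\ge c(1+\omega^{2m}),\qquad\omega\in\mathbb R.\tag{8}$$
For $\beta_3=0$ this follows from ellipticity, and it persists if $c_0$ is small. In particular, (6) is well posed, and $w_t\in H^1(\mathbb R)$ is holomorphic in $q$.

The *jet* of a function is the vector of its derivatives of orders $0,\dots,2m-1$. Let $A$ be the companion matrix that propagates jets of solutions of $L_\tau(\partial)f=0$. Let $\Pi$ be its spectral projection for the right half-plane. By (8) and Cauchy's formula, $\Pi$ is smooth in $\beta$ and equals $\Pi_*$ at $\beta=0$. For the same reason, $e^{\xi A}(I-\Pi)$, $e^{-\xi A}\Pi$ and their $\beta$-derivatives are $O(e^{-c\xi})$ for $\xi\ge0$. Consequently, $R_t^q$ has kernel
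$$a^{-1}\lambda_t^{2m-1}G_\tau\big((x-x')/\lambda_t\big),\qquad |G_\tau^{(k)}(\xi)|\le Ce^{-c|\xi|}\quad(k\le2m-1),\tag{9}$$
where $G_\tau$ is the decaying fundamental solution of $L_\tau(\partial)$.

**A closed equation at the edge.** Differentiating (6) gives
$$\partial_tw_t=-R_t^q(1_{x<0}\,w_t)\in H^{2m}(\mathbb R).$$
Thus the operator $t+\Lambda(-i\partial_x,q)$ annihilates $w_t$ on $x<0$, and annihilates $\partial_tw_t$ on $x>0$. Both functions are square integrable and $C^{2m-1}$ near $0$. Their scaled jets
$$J_k=\lambda_t^k\,\partial_x^kw_t(0),\qquad h_k=\lambda_t^k\,\partial_x^k\partial_\tau w_t(0)$$
therefore satisfy
$$\Pi J=J,\qquad\Pi h=0,\qquad J'=-NJ+h,$$
with primes denoting $\tau$-derivatives. The first relation gives $(I-\Pi)J'=\Pi'J$. The other two give $\Pi J'=-\Pi NJ$. Hence
$$J'=\big(\Pi'-\Pi N\Pi-2m(I-\Pi)\big)J=-N_*J+O\big(|\beta(0)|e^{-\tau}\big)J.\tag{10}$$

Let $\kappa=\lambda^{2m-1}e^{-cx'/\lambda}$. By (9), $|J(0)|\le C\kappa$. Grönwall's inequality gives $|J|\le C\kappa e^{-\gamma\tau}$. Variation of constants in (10) then gives
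$$J=e^{-\gamma\tau}\big(Kv+O(\kappa e^{-\mu\tau})\big),\qquad K=v^{\mathsf T}J(0)+O(|\beta(0)|\kappa),\tag{11}$$
and so $h=e^{-\gamma\tau}\big(K(N-\gamma)v+O(\kappa e^{-\mu\tau})\big)$.

**Inside the hole.** For $x>0$ we have $\partial_\tau w_t(x)=\eta_\tau(x/\lambda_t)$, where $\eta_\tau$ is the decaying solution of $L_\tau(\partial)\eta_\tau=0$ with jet $h$. By (5), the function $\eta(\xi)=\sum_jb_je^{-p_j\xi}$ has jet $(N-\gamma)v$. Therefore
$$\eta_\tau^{(k)}(\xi)=e^{-\gamma\tau}\big(K\eta^{(k)}(\xi)+O(\kappa e^{-\mu\tau-c\xi})\big),\qquad0\le k\le m.\tag{12}$$
Since $\gamma>0$, integrating in $\tau$ shows that $w_\infty(x)$ exists and that $|w_t(x)-w_s(x)|\le C\kappa e^{-cx/\lambda}$. With (9), this is the first bound of (7), with $\lambda$ in place of $\ell$.

Now suppose $\varrho=x/\lambda\le1$. Let $\tau_x=\log(1/\varrho)$, the time at which $\lambda_t=x$. Write $\mathcal Rf$ for $f$ minus its Taylor polynomial of degree $m-1$ at $0$. Then
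$$w_\infty(x)=\sum_{k<m}\frac{J_k(\tau_x)}{k!}+\mathcal Rw_s(x)+\int_0^{\tau_x}\mathcal R\eta_\tau(\varrho e^\tau)\,d\tau+\int_{\tau_x}^\infty\eta_\tau(\varrho e^\tau)\,d\tau.$$
By (9), $\mathcal Rw_s(x)=O(\kappa\varrho^m)$. Insert (11) and (12), substitute $\xi=\varrho e^\tau$, and use $\gamma+\mu<m$. This gives
$$w_\infty(x)=K\varrho^\gamma\left[\sum_{k<m}\frac{v_k}{k!}+\int_0^1\frac{\mathcal R\eta(\xi)}{\xi^{\gamma+1}}d\xi+\int_1^\infty\frac{\eta(\xi)}{\xi^{\gamma+1}}d\xi\right]+O(\kappa\varrho^{\gamma+\mu}).$$
Since $v_k=\eta^{(k)}(0)/(k-\gamma)$, the bracket is the meromorphic continuation to $z=-\gamma$ of
$$\int_0^\infty\eta(\xi)\xi^{z-1}d\xi=\Gamma(z)W(-z).$$
We therefore set
$$\Psi_s=\Gamma(-\gamma)W(\gamma)K\lambda^{-\gamma}.$$
This gives the second bound of (7), and the third for $x\le\lambda$, again with $\lambda$ in place of $\ell$. For $x>\lambda$, the third follows from the first two. All three bounds increase with $\lambda$, so we may replace $\lambda$ by $\ell$. Holomorphy passes to the bounded limits $w_\infty$ and $\Psi_s$.

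**Nonvanishing.** For fixed real $q$ and $s\to\infty$, we have $\beta(0)\to0$ and $\lambda/\ell\to1$. On the negative half-line, the fundamental solution of $L_*(\partial)$ is $-\sum_je^{p_j\xi}/L_*'(p_j)$. By (9) and (11),
$$\ell^{\gamma+1-2m}\Psi_s(\ell\xi;q)\to-\frac{\Gamma(-\gamma)W(\gamma)}a\sum_j\frac{\sum_kv_kp_j^k}{L_*'(p_j)}\,e^{-p_j\xi}.$$
The prefactor is nonzero by Lemma A.1. The sums $\sum_kv_kp_j^k$ do not all vanish, because $v$ is a nonzero real vector in $\operatorname{ran}\Pi_*$. ∎

### B.2 The Half-Plane

Let $U(t,s)$ solve $\partial_tU=QR_tU$ with $U(s,s)=Q$. Since $\|R_t\|\le1/(t+c)$, we have $\|U(t,s)\|\le C(1+t)$. Define
$$F_{s,t}(x)=U(t,s)^*R_t\Phi_x .$$
A superscript $+$ denotes the same objects with $\Omega$ replaced by $\{x>0\}$.

**Lemma B.2.** *For $0<x<r$, $F_{s,t}(x)$ converges in $L^2$ as $t\to\infty$ to a limit $F_s(x)$. There is $\psi_s$ such that*
$$\begin{gathered}\|F_{s,t}(x)\|\le C\ell^{2m-1/2},\qquad\|\psi_s\|\le C\ell^{2m-1/2-\gamma},\\ \|F_s(x)-x^\gamma\psi_s\|\le C\ell^{2m-1/2}(x/\ell)^{\gamma+\mu}.\end{gathered}\tag{13}$$
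*Moreover, $\|\psi_s\|\ge c\ell^{2m-1/2-\gamma}$.*

We first treat the half-plane. Fourier transformation in $y$ gives, for $x'>0$,
$$F^+_{s,t}(x)(x',y')=\frac1{2\pi}\int_{\mathbb R}w_t(x)\Big(\int\varphi(y)e^{iq(y-y')}dy\Big)dq,$$
where $w_t$ depends on $(s,x',q)$ through (6). Define $F_s^+$ and $\psi_s^+$ by replacing $w_t$ with $w_\infty$ and $\Psi_s$.

For $|y'|>r$, shift the contour to $q_2=-\operatorname{sgn}(y')c_0/(2\ell)$. In all cases the inner integral is bounded by $C(1+q_1^2)^{-1}e^{-c(|y'|-r)_+/\ell}$. So the bounds (7) hold pointwise for the three functions, with the extra factor $e^{-c(|y'|-r)_+/\ell}$.

Dominated convergence and integration give the convergence and (13) for the half-plane. Restricted to $S_2^c$, each norm in (13) gains a factor $e^{-c/\ell}$. The same contour shift applied to (9) gives
$$\|1_{S_3^c}R_t\Phi_x\|\le Ce^{-c/\ell_t}.\tag{14}$$
Finally, Plancherel's theorem, Fatou's lemma and the last assertion of Lemma B.1 give
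$$\liminf_{s\to\infty}\ell^{-(2m-1/2-\gamma)}\|\psi_s^+\|>0.\tag{15}$$

### B.3 A General Hole

Let $\chi=1_{S_3}$. Since $\chi Q=Q^+\chi$, Duhamel's formula gives
$$\chi U(t,s)=U^+(t,s)\chi+\int_s^tU^+(t,t')[\chi,R_{t'}]U(t',s)\,dt'.$$
Applying the adjoint to $R_t\Phi_x$ yields
$$F_{s,t}=\chi F^+_{s,t}+\int_s^tU(t',s)^*[R_{t'},\chi]F^+_{t',t}\,dt'+U(t,s)^*(1-\chi)R_t\Phi_x.\tag{16}$$

By (8) and its analogue with the coordinates exchanged, $R_t$ stays bounded after conjugation by $e^{\pm cx/\ell_t}$ or $e^{\pm cy/\ell_t}$. Covering $S_3^c$ by four half-planes gives $\|(1-\chi)R_t1_{S_2}\|\le Ce^{-c/\ell_t}$. Hence
$$\|[R_t,\chi]f\|\le C\|1_{S_2^c}f\|+Ce^{-c/\ell_t}\|f\|.\tag{17}$$
The integrand of (16) is thus $O(e^{-c/\ell_{t'}})$, uniformly in $t$. By (14), the last term is $O(e^{-c/\ell_t})$. This proves the first bound in (13), and convergence to
$$F_s(x)=\chi F_s^+(x)+\int_s^\infty U(t,s)^*[R_t,\chi]F_t^+(x)\,dt.$$
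Define $\psi_s$ by the same formula with $\psi^+$ in place of $F^+(x)$. Applying (17) to $\psi_t^+$ and to $F_t^+(x)-x^\gamma\psi_t^+$ proves the other bounds in (13). It also gives
$$\|\psi_s-\chi\psi_s^+\|+\|(1-\chi)\psi_s^+\|\le Ce^{-c/\ell}.\tag{18}$$

By (15) and (18), the lower bound on $\|\psi_s\|$ holds for all $s$ beyond some $s_1$. For $s\le s_1$, the flow property gives $\psi_s=U(s_1,s)^*\psi_{s_1}$. Since $R_t\succeq0$, the operator $U(s_1,s)$ on $L^2(\Omega)$ has an inverse of norm at most one. Thus $\|\psi_s\|\ge\|\psi_{s_1}\|$, which completes the proof of Lemma B.2. ∎

### B.4 The Output

The error $E_s=Y_s-sX^*$ is supported in $\Omega$ and satisfies
$$dE_s=Q(R_sE_s\,ds+dB_s-\rho_s\,ds),\qquad\rho_s=\Lambda R_sX^*,$$
where
$$\mathbb E\langle\rho_s,f\rangle^2=\|\Lambda^{1/2}R_sf\|^2\le\frac{C\|f\|^2}{1+s}.\tag{19}$$
Apply Itô's formula to $\langle E_s,F_{s,t}(x)\rangle$ on $[s_0,t]$ and let $t\to\infty$. Since $\langle X^*,tR_t\Phi_x\rangle\to u^*(x)$ in mean square, we obtain
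$$D(x)=\langle s_0(X_0-X^*)+B_{s_0},F_{s_0}(x)\rangle+\int_{s_0}^\infty\langle F_s(x),dB_s\rangle-\int_{s_0}^\infty\langle\rho_s,F_s(x)\rangle\,ds.\tag{20}$$
To justify the limit, note that $\|F_{s,t}(x)\|\le C(1+s)^{-1+1/(4m)}$. This bound is square integrable, and its product with $(1+s)^{-1/2}$ is integrable. Both integrals therefore converge in mean square, by Itô's isometry and by Minkowski's inequality with (19).

Subtracting (20) for two runs gives the identity in Theorem 1. The remaining claims follow from Lemma B.2, since $\ell^{4m-1-2\gamma}\asymp(1+s)^{\theta-2}$. ∎

## C. Proof of Theorem 2

**Part 1.** Considering $x\le\ell_s$ and $x>\ell_s$ separately in (13) gives
$$x^{-\gamma}\|F_s(x)\|\le C(1+s)^{\theta/2-1}.$$
For $m\ge2$ we have $\theta<1$. Dominated convergence in (20), as in Section B.4, shows that $x^{-\gamma}D(x)$ converges in probability to
$$Z=\langle s_0(X_0-X^*)+B_{s_0},\psi_{s_0}\rangle+\int_{s_0}^\infty\langle\psi_s,dB_s\rangle-\int_{s_0}^\infty\langle\rho_s,\psi_s\rangle\,ds.\tag{21}$$
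Given $X^*$, this variable is Gaussian with variance at least
$$\int_{s_0}^\infty\|\psi_s\|^2ds\asymp(1+s_0)^{\theta-1}>0.\tag{22}$$
Hence $Z\ne0$ almost surely.

**Part 2.** For $m=1$, Lemma B.2 gives $\|F_s(x)\|^2\ge cx/(1+s)$ whenever $x\le c\ell_s$. By (20), for small $x$ the variable $D(x)$ is conditionally Gaussian given $X^*$, with variance at least
$$cx\int_{s_0}^{c/x^2}\frac{ds}{1+s}\ge c'x\log(1/x).$$
A Gaussian variable of variance $V$ lies in $[-z,z]$ with probability at most $z/\sqrt V$, whatever its mean. The claim follows.

**Part 3.** For a profile $u$ and small $x>0$, let
$$\Delta_xu=\sum_{j=0}^m(-1)^j\binom mj\,u\big((1-2j)x\big).$$
The stationary process $u^*$ has spectral density at most $C(1+\omega^2)^{-m}$. Therefore
$$\mathbb E(\Delta_xu^*)^2\le C\int\frac{\sin^{2m}(\omega x)}{\omega^{2m}}\,d\omega\le Cx^{2m-1}.$$
Only one node lies in the hole, so $\Delta_x\hat u=\Delta_xu^*+D(x)$. By Parts 1 and 2, the event
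$$|\Delta_xu|>x^{m-1/2}\log^{1/4}(1/x)$$
has probability tending to $0$ for $u^*$ and to $1$ for $\hat u$. The two laws are thus at total variation distance one. ∎

## D. Proof of Theorem 3

In (21), write $X_0-X^*=(X_0-\bar X)+(\bar X-X^*)$. The first part contributes a mean square of at most
$$s_0^2\varepsilon_0\|\psi_{s_0}\|^2\asymp\varepsilon_0s_0^2(1+s_0)^{\theta-2}.$$

For the second part, let $g$ be as in (3) and put $\ell=\ell_{s_0}$. By (4), (18) and the pointwise bound on $\psi^+$ from Section B.2,
$$|\langle g,\psi_{s_0}\rangle|\le C\ell^{2m-1-\gamma}\int_0^\infty x^{m-1/2}e^{-cx/\ell}dx+Ce^{-c/\ell}\le C\ell^{3m-1/2-\gamma}.$$
So (3) gives $s_0^2\,\mathbb E\langle\bar X-X^*,\psi_{s_0}\rangle^2\le C(1+s_0)^{\theta-1}$.

The Brownian terms have total variance $s_0\|\psi_{s_0}\|^2+\int_{s_0}^\infty\|\psi_s\|^2ds\le C(1+s_0)^{\theta-1}$. By (19), the last term of (21) has mean square at most
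$$C\Big(\int_{s_0}^\infty(1+s)^{(\theta-3)/2}ds\Big)^2\le C(1+s_0)^{\theta-1}.$$
This proves the upper bound.

For the lower bound, take $X_0=\bar X+\sqrt{\varepsilon_0}\,\psi_{s_0}/\|\psi_{s_0}\|$ on $\Omega$. Then $(\mathbb EZ)^2=s_0^2\varepsilon_0\|\psi_{s_0}\|^2$, and $\operatorname{Var}Z\ge c(1+s_0)^{\theta-1}$ by (22).

Finally, let $0<\varepsilon_0\le1$. For $s_0\le1$ the resulting expression is of order one. For $s_0\ge1$ it is of order $s_0^{\theta-1}+\varepsilon_0s_0^\theta$. This is always at least $\varepsilon_0^{1-\theta}$, and equals $2\varepsilon_0^{1-\theta}$ at $s_0=1/\varepsilon_0$. ∎

## E. Beyond the Gaussian Assumption

**Proof of Corollary 1.** Conditioning on $\Xi$ shows that the exact denoiser is
$$g_t(Y)=R_tY+R_t\Lambda\bar\Xi_t(Y),$$
where $\bar\Xi_t$ is a weighted average of values of $\Xi$. The extra drift $d_t=QR_t\Lambda\bar\Xi_t$ is adapted and is bounded in norm by a constant multiple of $(1+t)^{-1}$. Hence $\int_{s_0}^\infty\|d_t\|^2dt$ is bounded.

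By Girsanov's theorem, an equivalent change of measure removes this drift on the whole time axis, without changing the law of the true image. By the Cameron–Martin theorem, that law is absolutely continuous with respect to the Gaussian prior. The joint law of the true image and the sampling path is therefore absolutely continuous with respect to their joint law in the Gaussian model.

The extra term does not affect the limiting profile, since $\|R_t\Phi_x\|\to0$. Convergence in probability and almost sure statements are preserved under absolute continuity. This transfers Parts 1 and 2 of Theorem 2, and both limits for the test in Part 3. ∎
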